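# BYSTANDERS RESTORE OVERLAP FOR LONG-WINDOW POLICIES UNDER DYNAMIC NETWORK INTERFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A partial assignment regime controls $k$ of a unit's $m$ peers for $L$ periods and leaves the others, the bystanders, to their natural law. Bystanders cancel from the assignment weights, whose second moment can grow exponentially in $L$. We ask whether they nevertheless affect how well the policy value can be estimated. For geometric hop–lag exposure with enough peer randomness, and for almost every vector of peer weights, the answer depends on only two events: all peers staying untreated and all peers staying treated. Their decay rates determine exposure overlap and the minimax risk up to constants, uniformly in $L\le\infty$ and under assignment feedback. In a homogeneous design, the value of treating $k$ peers forever is estimable at rate $R^{-1/2}$ from $R$ replicates exactly when $k<m/2$, although the observed and target assignment paths are mutually singular. Efficient root-$R$ inference remains possible when the peer weights, lag decay, and response curve are all learned. Equal peer weights can destroy overlap entirely.

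## 1 INTRODUCTION

DyNICL (Anonymous, 2027) defines dynamic peer effects through partial regimes. A few actionable peers follow a fixed policy during a window, and the remaining peers keep their natural assignment law. We call the remaining peers *bystanders*. Their factors cancel from the likelihood ratio. Under a fair-coin design, treating $k$ peers for $L$ periods gives weights with second moment $2^{kL}$, however many bystanders there are. For $L=\infty$, no assignment weight exists.

Do bystanders also cancel from the statistical difficulty of the problem? We study this question for the geometric hop–lag exposure that generates DyNICL's experiments. An exposure level produced by the policy can also be produced naturally, by other peers at other lags. Such imitation becomes hard near the two ends of the exposure range, where all peers must act alike for a long time. We prove that, with enough peer randomness, these two ends are the only obstruction.

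There are three contributions.

- We determine the second moment of the exposure density ratio for every window, up to constants. It is governed by two explicit numbers $c_0,c_1$, and in an independent design every bystander reduces both (Theorem 3.4).
- We find the minimax risk jointly in the window and the sample size (Theorem 4.1). For permanent treatment, the rate changes at $k=m/2$ (Corollary 5.1).
- We construct an efficient estimator with learned peer weights and lag decay (Theorem 4.2). The cost of learning exposure is an explicit variance term, and no drift remainder is left.

## 2 RELATED WORK

**Long-horizon policy evaluation.** Cumulative weighting (Jiang & Li, 2016) suffers from exponential variance. Stationary state ratios can avoid this (Liu et al., 2018; Kallus & Uehara, 2022), although conditioning the weights does not always help (Liu et al., 2020). Mehrabi & Wager (2024) relax boundedness of the stationary ratio to a polynomial tail bound. The guarantees for stationary ratios assume overlap between stationary laws. Hu & Wager (2023) avoid that assumption by weighting a partial history, and obtain a slower polynomial rate that is minimax over a mixing class. Exposure is a deterministic function of binary assignments, so its stationary laws can be mutually singular. We derive overlap from the assignment mechanism and decide when it is strong enough for a parametric rate.

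**Exposure mappings and weak overlap.** Exposure-level weighting goes back to Aronow & Samii (2017). Loomba & Eckles (2026) give minimum-variance weights between Bernoulli policies for a prescribed Fourier subspace. DyNICL's expansion fixes the horizon and retains a first-order exposure drift. Irregular rates caused by thin support appear in Gaïffas (2005) and Khan & Tamer (2010). Our learned model is a single-index model (Ichimura, 1993), and our estimator localizes the minimax linear correction of Donoho (1994) and Hirshberg & Wager (2021).

**Projections of fractal measures.** Under independent assignment, exposure is a weighted sum of Bernoulli convolutions. Our density lemmas adapt Fourier averaging (Kaufman, 1968; Peres & Schlag, 2000), its extension to parameter-dependent laws (Bárány et al., 2022), and the equivalence argument of Mauldin & Simon (1998). Jordan et al. (2011) discuss endpoint scaling and interior positivity by convolution. Expansions containing prescribed words were studied by Erdős & Komornik (1998). We claim no novelty for these tools. To our knowledge, the overlap criterion and the estimation results built on them are new.

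## 3 PROBLEM SETUP

### 3.1 Assignment Histories and Geometric Exposure

Fix a target time $t$ and a focal unit with peers $1,\dots,m$ in a network of $N$ nodes. The assignment history is $\omega=(\omega_0,\omega_1,\dots)$, where $\omega_\ell=\mathbf Z_{t-1-\ell}\in\{0,1\}^N$. For a decay $\lambda\in(0,1)$ and positive weights $w_1,\dots,w_m$ summing to one, define

$$X_j(\omega)=\sum_{\ell\ge0}\lambda^\ell\omega_{\ell,j},\qquad E(\omega)=\sum_{j\le m}w_jX_j(\omega)\in I=[0,\bar e],\qquad \bar e=\frac1{1-\lambda}. \tag{1}$$

Up to scale, this is Eq. (53) of Anonymous (2027) with unlimited memory. The vector $w$ is the focal row of the masked hop mixture. Section 5.2 treats finite memory.

We observe $R$ independent copies of $(\omega,Y)$, where

$$Y=f(E(\omega))+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2)\text{ independent of }\omega,\qquad\sigma>0. \tag{2}$$

The response $f$ is unchanged by intervention. It lies in the Hölder ball $\mathcal F_\beta=\{f:\|f\|_{C^\beta(\mathbb R)}\le1\}$ for some $\beta>0$. For integer $\beta$, the derivative of order $\beta-1$ is Lipschitz.

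Equation (2) describes one arm of the focal unit's own treatment. When that treatment is an independent coin, the direct, peer, total, and interaction effects are fixed linear combinations of arm values. They therefore inherit our upper bounds.

### 3.2 Partial Regimes and Their Values

Given the past $\omega$, nodes are treated independently with propensities $p_j(\omega)$. Call this kernel $p$. The regime kernel $g$ replaces $p_j$ by a constant $g_j\in[0,1]$ for the actionable peers $j\le k$.

The observed history follows a stationary law $\mathbb P$ of $p$. Let $\mathbb G_L$ be the law after running $g$ for $L$ steps from $\mathbb P$, and let $\mathbb G_\infty$ be a stationary law of $g$. Write $\nu_L$ for the law of $E$ under $\mathbb G_L$, and put $\nu=\nu_0$. The policy value and its minimax risk are

$$V_L=\int f\,d\nu_L,\qquad \mathfrak R(R,L)=\inf_{\widehat V}\sup_{f\in\mathcal F_\beta}\mathbb E(\widehat V-V_L)^2. \tag{3}$$

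In the estimation results, the assignment law is known and does not vary with $f$. In Eq. (3), $(w,\lambda)$ is also known.

### 3.3 Exposure Overlap

**Assumption 3.1 (Fading feedback).** The propensities, which may depend on $w$, lie in $[\kappa,1-\kappa]$ for some $\kappa>0$. For some $\rho\in(0,1)$, histories sharing their $n$ most recent assignment vectors satisfy

$$|p_j(\omega;w)-p_j(\omega';w')|\le C(\rho^n+|w-w'|).$$

This allows floored logistic dependence on geometric exposures. It also allows such dependence on a unit's previous outcome, when that outcome is a time-invariant Lipschitz function of treatment and exposure plus independent noise. The noise is integrated into $p_j$.

A law $\mathbb Q$ has *small-ball exponent* $s$ if $\mathbb Q(|X-x|\le\epsilon)\le C\epsilon^s$ for all $x\in\mathbb R^m$ and $\epsilon>0$.

**Assumption 3.2 (Enough peer randomness).**

(a) $\mathbb P$ has a small-ball exponent above $2$, and $\mathbb G_\infty$ has one above $1$.

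(b) The peers split into groups $A$ and $B$, each with at least two members. In each group, the largest weight is at most $\lambda/(1-\lambda)$ times the group's total weight.

**Proposition 3.3 (Checking the small-ball condition).** *Let $\tau=\lambda^q$ be the first power of $\lambda$ that is at most $1/2$. Suppose that, at every lag, each of $m'$ peers has treatment probability in $[\kappa,1-\kappa]$ given all other entries of the history. Then $m'\log(1-\kappa)/\log\tau$ is a small-ball exponent. If $\lambda\le1/2$, it suffices that their propensities lie in $[\kappa,1-\kappa]$.*

For example, take fair coins and any $\lambda\ge1/2$. Then $\tau>1/4$, so Assumption 3.2 holds for every $w$ and every policy as soon as $m\ge4$ and $m-k\ge2$.

For $z\in\{0,1\}$, let $\mathcal U_n^z$ be the event that all $m$ peers had assignment $z$ in each of the last $n$ periods. Define

$$P_z=\lim_n\mathbb P(\mathcal U_n^z)^{1/n},\qquad G_z=\lim_n\mathbb G_\infty(\mathcal U_n^z)^{1/n},\qquad c_z=\frac{G_z^2}{P_z}. \tag{4}$$

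The limits exist by Lemma B.1. If the peers' propensities depend only on the peers' assignments, then

$$c_1=\prod_{j\le k}\frac{g_j^2}{p_j(\mathbf 1)}\prod_{k<j\le m}p_j(\mathbf 1),\qquad c_0=\prod_{j\le k}\frac{(1-g_j)^2}{1-p_j(\mathbf 0)}\prod_{k<j\le m}\{1-p_j(\mathbf 0)\}, \tag{5}$$

where $\mathbf 1$ and $\mathbf 0$ are the always-treated and never-treated histories. Feedback then matters only through the propensities at these two histories.

Throughout, "almost every $w$" excludes a Lebesgue-null subset of the simplex, with $\lambda$, the propensity family, and the policy fixed. Constants in $\asymp$ and $\lesssim$ may depend on these objects and on $w,\beta,\sigma$, but not on $L$ or $R$. We set $0^0=1$.

**Theorem 3.4 (Two runs determine overlap).** *Under Assumption 3.1, for almost every $w$ satisfying Assumption 3.2 and every $0\le L\le\infty$, we have $\nu_L\ll\nu$ and*

$$\chi_L:=\int\Big(\frac{d\nu_L}{d\nu}\Big)^2d\nu\;\asymp\;\sum_{n=0}^{L}(c_0^n+c_1^n). \tag{6}$$

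In particular, the second moment is bounded over all windows exactly when $\max(c_0,c_1)<1$. All proofs are in Appendix B.

## 4 METHODOLOGY

With known exposure, we weight by the exposure ratio and correct it near the endpoints. With learned exposure, we choose weights that balance all models close to a pilot fit.

### 4.1 Weighting at a Known Exposure

Put $x_0=\min_jw_j/2$ and

$$n_z=\Big\lfloor\frac{\log R}{\log(P_z^{-1}\lambda^{-2\beta})}\Big\rfloor,\qquad H_0=[0,\lambda^{n_0}x_0],\qquad H_1=[\bar e-\lambda^{n_1}x_0,\bar e].$$

Outside $H_0\cup H_1$, let $\alpha_R=d\nu_L/d\nu$. On $H_z$, let $\alpha_R$ be the polynomial of degree less than $\beta$ such that

$$\int_{H_z}\alpha_R\,\psi\,d\nu=\int_{H_z}\psi\,d\nu_L\quad\text{for all polynomials }\psi\text{ of degree less than }\beta. \tag{7}$$

The weighted estimator is $\widehat V^{\rm W}=R^{-1}\sum_{r}\alpha_R(E_r)Y_r$.

### 4.2 Balancing at a Learned Exposure

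Now let $\theta=(w_1,\dots,w_{m-1},\lambda)$ be unknown, and write $E_\theta$ for Eq. (1). Let $\Theta$ be a compact set of admissible parameters with $\max_jw_j\le\lambda/(1-\lambda)$. The regression model is

$$\mathcal M=\{\tilde f\circ E_{\tilde\theta}:\tilde f\in\mathcal F_2,\ \tilde\theta\in\Theta\}.$$

An unsubscripted norm is the $L^2(\mathbb P)$ norm, and $\mathbb Qv=\int v\,d\mathbb Q$.

Use $R_1=\lceil R^{0.9}\rceil$ replicates to fit $\widehat\mu$ by least squares over a minimal sup-norm $R_1^{-2/5}$-net of $\mathcal M$. With $\varrho=R^{-0.35}$, define

$$\mathcal B(a)=\sup_{\tilde\mu\in\mathcal M:\ \|\tilde\mu-\widehat\mu\|\le\varrho}\big|\mathbb P\{a(\tilde\mu-\widehat\mu)\}-\mathbb G_L(\tilde\mu-\widehat\mu)\big|,$$

$$\widehat a=\arg\min_{a\in L^2(\mathbb P)}\big\{\|a\|^2+R\,\mathcal B(a)^2\big\}. \tag{8}$$

The objective is continuous and strongly convex, so the minimizer exists and is unique. On the remaining replicates, compute

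$$\widehat V^{\rm Aug}=\mathbb G_L\widehat\mu+\frac1{R-R_1}\sum_{r>R_1}\widehat a(\omega^{(r)})\{Y_r-\widehat\mu(\omega^{(r)})\}. \tag{9}$$

The construction never evaluates a density ratio at the fitted parameter. That ratio need not exist, by Proposition 5.2(b).

### 4.3 Guarantees for the Two Estimators

**Theorem 4.1 (Minimax risk).** *Under the conditions of Theorem 3.4, uniformly over $R\ge1$ and $0\le L\le\infty$,*

$$\mathfrak R(R,L)\asymp\frac1R\sum_{z\in\{0,1\}}\ \sum_{n=0}^{\min(L,n_z)}c_z^n, \tag{10}$$

*and $\widehat V^{\rm W}$ attains this order.*

At $L=\infty$, endpoint $z$ contributes $1/R$ if $c_z<1$ and $(\log R)/R$ if $c_z=1$. If $c_z>1$, it contributes

$$R^{-2\log(G_z\lambda^\beta)/\log(P_z\lambda^{2\beta})}.$$

For learned exposure, let $\dot E=\nabla_\theta E_\theta$ at the truth, and define

$$S=f'(E)\{\dot E-\mathbb P(\dot E\mid E)\},\qquad \mathcal I=\mathbb P(SS^\top),\qquad b=\mathbb G_LS.$$

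The vector $b$ is well defined because $\nu_L\ll\nu$.

**Theorem 4.2 (Efficiency with learned exposure).** *Take a design that does not depend on $\theta$, and assume the conditions of Theorem 3.4 at the true parameter. Fix $L\le\infty$ with $\chi_L<\infty$. Suppose $\theta$ is interior to $\Theta$, $\|f\|_{C^2}<1$, and $f$ is nonconstant on $I$. Then $\mathcal I$ is nonsingular and*

$$\sqrt R\,(\widehat V^{\rm Aug}-V_L)\rightsquigarrow N\big(0,\ \sigma^2\{\chi_L+b^\top\mathcal I^{-1}b\}\big). \tag{11}$$

*This variance is the semiparametric efficiency bound, and $\|\widehat a\|^2\to\chi_L+b^\top\mathcal I^{-1}b$ in probability.*

The term $\sigma^2b^\top\mathcal I^{-1}b$ is the full asymptotic cost of learning the peer weights and the lag decay.

## 5 ANALYTICAL EVALUATION

### 5.1 Permanent Treatment

**Corollary 5.1 (Minority rule).** *Assume the conditions of Theorem 3.4. Suppose the peers' propensities depend only on the peers' assignments, with $p_j(\mathbf 1)=\bar p$ for all $j\le m$. For the policy that always treats $k\ge1$ peers, as $R\to\infty$,*

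$$\mathfrak R(R,\infty)\asymp\begin{cases}R^{-1},&k<m/2,\\ R^{-1}\log R,&k=m/2,\\ R^{-\zeta},&k>m/2,\end{cases}\qquad \zeta=\frac{2(m-k)\log\bar p+2\beta\log\lambda}{m\log\bar p+2\beta\log\lambda}.$$

*Proof.* Here $c_0=0$, $P_1=\bar p^{\,m}$, and $G_1=\bar p^{\,m-k}$. Apply Theorem 4.1. □

The threshold counts peers and ignores their weights. Take eight peers, fair coins, $\lambda\ge1/2$, and weights outside the null set. Permanently treating three peers that carry about 99% of the weight has risk of order $1/R$. Permanently treating five that carry about 1% does not. The weights enter only through the constants, which can be large.

Table 1 compares the result with weighting only the last $n$ assignments, the partial-history approach of Hu & Wager (2023). If $M$ is the one-step second moment of the assignment ratio, that approach gives the bound $\min_n(\lambda^{2n}+M^n/R)$ when $\beta=1$.

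Table 1: Orders of mean squared error for fair coins, $m=8$, $\lambda=1/2$, $\beta=1$, and $L=\infty$.

| Policy | $M$ | $\max_zc_z$ | Partial-history bound | Minimax risk |
|---|---|---|---|---|
| $k=3$, $g_j=0.7$ | 1.561 | 0.029 | $R^{-0.757}$ | $R^{-1}$ |
| $k=3$, $g_j=1$ | 8 | 1/4 | $R^{-2/5}$ | $R^{-1}$ |
| $k=4$, $g_j=1$ | 16 | 1 | $R^{-1/3}$ | $R^{-1}\log R$ |
| $k=5$, $g_j=1$ | 32 | 4 | $R^{-2/7}$ | $R^{-4/5}$ |

The first row uses DyNICL's high peer policy. The threshold in the other rows can be checked directly, because each natural $X_j$ is uniform in this example. At distance $x$ from $\bar e$, the observed and target densities have orders $x^{m-1}$ and $x^{m-k-1}$. Hence $\chi_\infty$ is finite exactly when $\int_0^1x^{m-2k-1}dx$ is finite.

### 5.2 Sensitivity to Decay, Weights, and Memory

**Proposition 5.2 (Boundary cases).** *Consider an independent design with $p_j\equiv\bar p$, $g_j\equiv\bar g$, and $k\ge1$. Let $M=\{\bar g^2/\bar p+(1-\bar g)^2/(1-\bar p)\}^k$.*

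*(a) Fast decay. If the weight sums of any two distinct sets of peers differ by more than $\lambda/(1-\lambda)$, then $\chi_L=M^L$.*

*(b) Resonant weights. Let $\lambda=1/2$, $\bar p\ne1/2$, and $\bar g(1-\bar g)\ne\bar p(1-\bar p)$. Then $\nu_\infty\perp\nu$ on a dense $G_\delta$ set of weights containing every rational $w$. For these weights, $R\,\mathfrak R(R,\infty)\to\infty$.*

*(c) Finite memory. Truncate Eq. (1) to $\delta\ge L$ lags. If $\lambda\le1/2$, the truncated exposure ratio has second moment $M^L$ for almost every $w$. Nevertheless, under the conditions of Theorem 3.4, the upper bound in Eq. (10) holds whenever $R\le\lambda^{-2\min(\beta,1)\delta}$.*

Part (a) shows that some condition on the decay is necessary. Part (b) shows that "almost every" cannot be removed, and that the usual equal-weight neighbor average can be exceptional.

Part (c) explains why fixed-horizon asymptotics miss the benefit of bystanders. With fixed memory, the exposure ratio is as variable as the assignment weight. Yet if $\max_zc_z<1$, the risk is $O(1/R)$ uniformly in $L$ until $R$ is exponential in the memory.

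## 6 CONCLUSION

Bystanders cancel from assignment weights but can change the minimax rate. Under geometric exposure with enough peer randomness, two unanimous runs determine overlap and risk for every window. When the exposure ratio is square-integrable, learning the exposure costs an explicit amount of variance.

The estimation results require a known stationary assignment law, independent replicates, and the response model (2). We do not bound the constants or give an efficient algorithm for Eq. (8). Assumption 3.2 is sufficient and is not claimed to be necessary. The region between it and Proposition 5.2(a) remains open.

## AI USE STATEMENT

An AI system developed and wrote this paper. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

Appendix B contains the proofs. Table 1 is computed from the stated formulas, and no simulations were run.

## A NOTATION

**Histories.** A letter is an element of $\{0,1\}^N$. A word $u$ is a finite string of letters, most recent first, with length $|u|$. The cylinder $[u]$ is the set of histories beginning with $u$. Juxtaposition denotes concatenation, and $T$ deletes the first letter. Histories carry the compact product topology, and

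$$E(u\omega)=E(u\mathbf 0)+\lambda^{|u|}E(\omega).$$

**Kernels.** For $\gamma\in\{p,g\}$, $\gamma(u\mid\omega)$ is the probability of passing from $\omega$ to $u\omega$ in $|u|$ steps. A subscript $w$ records dependence on the weights. The fair-coin law is $\mathbb U$.

**Densities.** The density of $\nu_L$ is $\phi_L$, and $\phi=\phi_0$. Fix a smooth, compactly supported probability density $K$. Put $K_n(x)=\lambda^{-n}K(\lambda^{-n}x)$ and $D_n=K_{n+1}-K_n$. We write $\|\cdot\|_{(1)}$ for the $L^2(\mathbb R)$ norm and $\|\cdot\|_{(2)}$ for the supremum norm.

## B OVERLAP AND ESTIMATION THEORY

### B.1 Distortion and small balls

**Lemma B.1 (Bounded distortion).** *If $\omega,\omega'$ share their first $n$ letters, then*

$$\gamma_w(u\mid\omega)\le\exp\{C\rho^n+C|u|\,|w-w'|\}\,\gamma_{w'}(u\mid\omega'). \tag{12}$$

*Uniformly over words $u$ and Borel sets $F$,*

$$\mathbb P(uF)\asymp\mathbb P[u]\,\mathbb P(F),\qquad \mathbb G_L(uF)\asymp\mathbb G_\infty[u]\,\mathbb G_{L-|u|}(F)\quad(|u|\le L). \tag{13}$$

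*Moreover, $\mathbb P(\mathcal U_n^z)\asymp P_z^n$ with $0<P_z<1$, and $\mathbb G_\infty(\mathcal U_n^z)\asymp G_z^n$. Flipping one entry of the history changes $\mathbb P$ by a uniformly bounded factor.*

*Proof.* The probability of a given letter is either identically zero or bounded below. In the second case, its logarithm satisfies the bound in Assumption 3.1. Summing over the letters of $u$ gives Eq. (12).

Next, $\mathbb G_L(uF)=\int_Fg(u\mid\omega)\,d\mathbb G_{L-|u|}$, and Eq. (12) with $n=0$ gives $g(u\mid\omega)\asymp\mathbb G_\infty[u]$. The same argument applies to $\mathbb P$, proving Eq. (13).

The run probabilities $a_n$ under either stationary law therefore satisfy $C^{-1}a_na_{n'}\le a_{n+n'}\le Ca_na_{n'}$. Fekete's lemma, applied to $Ca_n$ and $a_n/C$, gives their stated orders. The case $a_1=0$ is immediate. Also $\kappa^m\le P_z\le(1-\kappa)^m$. Evaluating the kernels at $\omega=\mathbf 0,\mathbf 1$ gives Eq. (5).

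Finally, $\mathbb P(uyF)\asymp\mathbb P[u]\mathbb P(F)$ for every letter $y$, which proves the claim about flips. □

*Proof of Proposition 3.3.* Since $\tau\le1/2$, the sums $\sum_{i<n}\tau^iy_i$ with $y_i\in\{0,1\}$ are $\tau^{n-1}$-separated. Condition on all entries except those of the $m'$ peers at lags $0,q,\dots,(n-1)q$. Only boundedly many patterns of the free entries put $X$ within $\tau^n$ of $x$. By the chain rule, each has probability at most $(1-\kappa)^{m'n}$.

If $\lambda\le1/2$, no conditioning is needed. The lags from $n$ onward contribute at most $2\lambda^n$ to each $X_j$, so again only boundedly many patterns are possible. Multiplying propensities forward in time gives the same probability bound. □

### B.2 Existence and positivity of exposure densities

For a finite measure $a$ on histories, let $a_w$ be its image under $\langle w,X\rangle$, and put

$$[a]_{n,s}=\sup_{x,\ \epsilon\ge\lambda^n}\epsilon^{-s}a(|X-x|\le\epsilon).$$

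In this subsection, $\mathbb E_w$ averages over a standard Gaussian $w\in\mathbb R^m$. When $w$ is positive, kernels are evaluated at $w/\sum_jw_j$. The conclusions about densities are invariant under scaling, so almost sure statements transfer to almost every point of the simplex.

**Lemma B.2 (Fourier averaging).** *For $d\in\{1,2\}$ and $d<s<3$,*

$$\mathbb E_w\|D_n*a_w\|_{(d)}\lesssim\lambda^{n(s-d)/2}[a]_{n,s}.$$

*Proof.* Since $X$ is bounded, the mass of $a$ is $O([a]_{n,s})$. Summing over annuli gives

$$\mathbb E_w|\widehat{a_w}(\xi)|^2=\iint e^{-\xi^2|X(\omega)-X(\omega')|^2/2}\,da\,da\lesssim[a]_{n,s}^2\max(|\xi|^{-1},\lambda^n)^s.$$

We have $\widehat{D_n}(\xi)=\widehat{D_0}(\lambda^n\xi)$, where $\widehat{D_0}$ decays rapidly and is $O(|y|)$ at $y=0$. For $d=1$, use Plancherel and Jensen. For $d=2$, bound the supremum by the $L^1$ norm of the Fourier transform and apply Jensen at each $\xi$. The substitution $y=\lambda^n\xi$ yields the stated powers. The remaining integrals converge because $s<3$. □

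**Lemma B.3 (Densities).** *For almost every $w$, the following holds for $\mathbb Q\in\{\mathbb P,\mathbb G_\infty\}$ and every word $v$. If $\mathbb Q$ has a small-ball exponent above $1$, the exposure image of $\mathbb Q|_{[v]}$ has an $L^2$ density. If the exponent exceeds $2$, the density is continuous.*

*Proof.* Let $\gamma$ be the kernel of $\mathbb Q$. It suffices to fix $d\in\{1,2\}$, a rational $s\in(d,3)$, and a word $v$ that $\gamma$ can generate.

For large $n$, form a dictionary of measures. Each puts mass $\gamma_{w'}(u\mid u'\mathbf 0)$ on $u\mathbf 0$ for every word $u$ of length $3n$ beginning with $v$. Here $w'$ ranges over an $n^{-3}$-net of the simplex, and $u'$ ranges over words of length $\lceil2\log n/\log(1/\rho)\rceil$. The dictionary has $n^{O(1)}$ elements and does not depend on $w$. Lemma B.2 therefore shows that

$$\Gamma_n(w)=\max_{a\text{ in the dictionary}}\frac{\|D_n*a_w\|_{(d)}}{[a]_{n,s}}$$

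is almost surely summable.

Fix such a $w$ at which $\mathbb Q$ has exponent $s$. Let $Q_n$ be obtained from $\mathbb Q|_{[v]}$ by setting all letters after the first $3n$ to zero. Then $[Q_n]_{n,s}\lesssim1$.

Choose the net point $w'$ nearest to the normalized $w$, and mix its dictionary elements with weights $\mathbb Q[u']$. By stationarity and Eq. (12), the mixture $\bar a$ satisfies

$$|Q_n-\bar a|\lesssim n^{-2}Q_n.$$

Each element in the mixture is at most $CQ_n$, so $\|D_n*\bar a_w\|_{(d)}\lesssim\Gamma_n(w)$.

Let $\varphi_n=K_n*(\mathbb Q|_{[v]})_w$. Truncation moves exposure by $O(\lambda^{3n})$, so it changes convolutions with $K_n$ and $K_{n+1}$ by $O(\lambda^n)$. Hence

$$\|\varphi_{n+1}-\varphi_n\|_{(d)}\lesssim\Gamma_n(w)+\lambda^n+n^{-2}\big(\|\varphi_n\|_{(d)}+\|\varphi_{n+1}\|_{(d)}\big).$$

Discrete Grönwall shows that the norms are bounded. The increments are then summable, and the limit of $\varphi_n$ is the required density. □

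The same proof applies to fair coins on any set of nodes, with the other nodes untreated.

**Lemma B.4 (Interior positivity).** *For almost every $w$ satisfying Assumption 3.2, $\phi$ is continuous and positive on $(0,\bar e)$.*

*Proof. Step 1: fair coins.* Let $E_A=\sum_{j\in A}w_jX_j$ and $I_A=[0,\bar e\sum_{j\in A}w_j]$. Consecutive subset sums of the weights in $A$ differ by at most $\max_{j\in A}w_j\le\lambda|I_A|$. Thus the intervals $E_A(y\mathbf 0)+\lambda I_A$, over letters $y$, cover $I_A$. Iterating shows that the range of $E_A$ is $I_A$.

Assumption 3.2(b) implies $\lambda\ge1/(|A|+1)>2^{-|A|}$. If $\lambda>1/2$, then $\tau>1/4\ge2^{-|A|}$. In both cases $\tau>2^{-|A|}$, so fair coins on $A$ have an exponent above $1$ by Proposition 3.3. By Lemma B.3, $E_A$ has an $L^2$ density $\phi_A$ under $\mathbb U$.

Let $Z$ be the zero set of $\phi_A$ in $I_A$, and let $M_u(x)=E_A(u\mathbf 0)+\lambda^{|u|}x$. The law of $E_A$ dominates a positive multiple of its image under $M_u$. Hence $I_A\cap M_u^{-1}Z\subseteq Z$ up to a null set, and

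$$\frac{|Z\cap M_uI_A|}{|M_uI_A|}\le\frac{|Z|}{|I_A|}<1.$$

Every point of $I_A$ lies in arbitrarily short intervals $M_uI_A$. The Lebesgue density theorem gives $|Z|=0$. The same holds for $B$. Therefore the fair-coin exposure density $\phi_A*\phi_B$ is continuous and positive on $(0,\bar e)$.

*Step 2: every interior exposure has a history containing any given word.* Fix a nonempty word $v$. Let $F_n$ be the event that none of the first $n$ consecutive blocks of length $|v|$ equals $v$. Then $\mathbb U(F_n)\to0$.

By Step 1 and independence of the groups, $\mathbb U$ has an exponent $s'>2$. For $2<s<\min(s',3)$,

$$\sup_j\,[\mathbb U|_{F_n}]_{j,s}\lesssim\mathbb U(F_n)^{1-s/s'}\longrightarrow0.$$

Sum Lemma B.2 over $j$ and add the $K_0$ term. This shows that $(\mathbb U|_{F_n})_w$ has a continuous density whose supremum tends to zero in expectation. The suprema decrease in $n$, so they tend to zero almost surely. This holds for all $v$ simultaneously.

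For interior $x$ and large $n$, the image of $\mathbb U|_{F_n^c}$ thus has a continuous density that is positive at $x$. Since $F_n^c$ is compact, $x\in E(F_n^c)$. Consequently $x=E(uv\omega)$ for some $u$ and $\omega$.

*Step 3: the observed law.* By Lemma B.3, $\phi$ is continuous. Choose $v$ such that $\phi>0$ on $E([v])$. Write an interior $x$ as $E(uv\omega)$. Equation (13) and continuity give

$$\phi(x)\gtrsim\mathbb P[u]\,\lambda^{-|u|}\phi(E(v\omega))>0.\qquad\square$$

### B.3 Endpoint scaling and overlap

We treat the left endpoint. For the right endpoint, complement the peers' assignments and replace $E$ by $\bar e-E$. Put

$$J=(\lambda x_0,x_0),\qquad t_n=G_0^{\min(n,L)}P_0^{(n-L)_+}.$$

**Lemma B.5 (Bounds uniform in the window).** *Under the conditions of Theorem 3.4:*

*(i) Every $\nu_L$ has a density, and $\sup_{L\le\infty}\|\phi_L\|_{(1)}<\infty$.*

*(ii) For Borel $F\subseteq[0,x_0]$,*

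$$\nu(\lambda^nF)\asymp P_0^n\,\nu(F),\qquad \nu_L(\lambda^nF)\asymp t_n\,\nu_{(L-n)_+}(F). \tag{14}$$

*(iii) If $G_0>0$, there is a smooth $\psi$ with $0\le\psi\le1$, compactly supported in $J$, such that $\inf_L\int\psi\,d\nu_L>0$.*

*Proof.* (i) Lemma B.3 covers $L=\infty$. For finite $L$, sum Eq. (13) over words of length $L$. Since $\phi$ is bounded, $\nu_L$ has a density satisfying

$$\phi_L(x)\lesssim\lambda^{-L}\sum_{|u|=L}\mathbb G_\infty[u]\,\mathbf 1\{x\in E(u\mathbf 0)+\lambda^LI\}\le\lambda^{-L}\nu_\infty\big([x-\lambda^L\bar e,\,x+\lambda^L\bar e]\big).$$

Young's inequality gives $\|\phi_L\|_{(1)}\lesssim\|\phi_\infty\|_{(1)}$.

(ii) A treated peer among the first $n$ letters contributes more than $\lambda^nx_0$. Hence

$$\{E\in\lambda^nF\}=\mathcal U_n^0\cap\{E\circ T^n\in F\}.$$

Apply Lemma B.1, splitting the run at lag $L$ if $n>L$.

(iii) Since $G_0>0$, the atomless law $\nu_\infty$ charges $[0,x_0]$. It therefore charges some $\lambda^nJ$, and by (ii) it charges $J$. Choose $v$ with $\mathbb G_\infty[v]>0$ and $E([v])\subset J$. Every letter of $v$ has probability bounded below under both kernels, so $\inf_L\mathbb G_L[v]>0$. Take $\psi=1$ on $E([v])$. □

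*Proof of Theorem 3.4.* Lemmas B.4 and B.5(i) give $\nu_L\ll\nu$. They also bound $\int\phi_L^2/\phi$ on each compact subset of $(0,\bar e)$, uniformly in $L$. In density form, Eq. (14) gives

$$\int_{\lambda^nJ}\frac{\phi_L^2}{\phi}\asymp\frac{t_n^2}{P_0^n}\int_J\frac{\phi_{(L-n)_+}^2}{\phi}. \tag{15}$$

The last integral is uniformly bounded above. If $G_0>0$, it is uniformly bounded below by Cauchy–Schwarz and Lemma B.5(iii).

The factor $t_n^2/P_0^n$ equals $c_0^n$ for $n\le L$ and $c_0^LP_0^{n-L}$ for $n>L$. Since $P_0<1$,

$$\sum_{n\le n'}\frac{t_n^2}{P_0^n}\asymp\sum_{n\le\min(L,n')}c_0^n\qquad(0\le n'\le\infty). \tag{16}$$

Sum over the shells $\lambda^nJ$ at both endpoints and add the middle interval. If $G_z=0$, the corresponding sum in Eq. (6) equals one, and its lower bound follows from $\chi_L\ge1$. □

### B.4 Minimax risk

*Proof of Theorem 4.1. Upper bound.* Write $H=H_0$ and $n=n_0$. Equation (14) and equivalence of norms on polynomials of bounded degree give

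$$\sup_H|\psi|^2\lesssim\nu(H)^{-1}\int_H\psi^2\,d\nu$$

for every polynomial $\psi$ of degree less than $\beta$. In particular, Eq. (7) has a unique solution. Taking $\psi=\alpha_R$ here and in Eq. (7) gives $\sup_H|\alpha_R|\lesssim\nu_L(H)/\nu(H)$. Consequently,

$$\int_H|\alpha_R|\,d\nu\lesssim\nu_L(H)\lesssim t_n,\qquad\int_H\alpha_R^2\,d\nu\lesssim\frac{t_n^2}{P_0^n}. \tag{17}$$

On $H$, $f$ differs from its Taylor polynomial by $O(\lambda^{\beta n})$, and Eq. (7) removes the polynomial from the bias. The squared bias from $H$ is therefore at most a constant times

$$\lambda^{2\beta n}t_n^2=(P_0\lambda^{2\beta})^n\frac{t_n^2}{P_0^n}\lesssim\frac1R\,\frac{t_n^2}{P_0^n}.$$

The same bounds hold on $H_1$, and there is no bias elsewhere. The variance is at most $(1+\sigma^2)R^{-1}\int\alpha_R^2\,d\nu$. Equations (15)–(17) now give the upper bound.

*Lower bound.* We use the two-point inequality (Tsybakov, 2009, Theorem 2.2). If two data laws have Kullback–Leibler divergence at most one, every estimator has mean squared error at least a universal constant times their squared target difference under one of them.

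Comparing $f=0$ with a constant of order $R^{-1/2}$ gives $\mathfrak R\gtrsim1/R$. This handles an endpoint with $G_z=0$.

Suppose $G_0>0$, and take $\psi$ from Lemma B.5(iii). Put $\bar n=\min(L,n_0)$ and $\Sigma=\sum_{n\le\bar n}c_0^n$. Compare $f=0$ with

$$f_1(x)=\frac{\eta}{\sqrt{R\Sigma}}\sum_{n=0}^{\bar n}\Big(\frac{G_0}{P_0}\Big)^n\psi(\lambda^{-n}x).$$

Since $\Sigma\ge c_0^n$ and $n\le n_0$, the $n$th summand has Hölder norm at most

$$C\eta\,(RP_0^n\lambda^{2\beta n})^{-1/2}\le C\eta.$$

The summands are supported in disjoint intervals, so $f_1\in\mathcal F_\beta$ for a small fixed $\eta$. Equation (14) gives

$$\int f_1^2\,d\nu\lesssim\frac{\eta^2}R,\qquad\int f_1\,d\nu_L\gtrsim\eta\sqrt{\frac\Sigma R}.$$

The divergence between the data laws is $R\int f_1^2\,d\nu/(2\sigma^2)$, which is at most one for small $\eta$. Thus $\mathfrak R\gtrsim\Sigma/R$. Repeating the argument at the right endpoint completes the proof. □

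### B.5 Learned exposure

Assume the conditions of Theorem 4.2 and write $\mu=f\circ E$. Choose a cylinder $[u]$ on which $0<E<\bar e$ and $f'(E)\ne0$. Since $\mathbb P$ has full support, continuous functions that agree almost surely on a cylinder agree everywhere on it.

**Lemma B.6 (Identification and nonsingularity).** *If $\tilde f\circ E_{\tilde\theta}\in\mathcal M$ equals $\mu$ almost surely, then $\tilde\theta=\theta$. Moreover, $\mathcal I$ is nonsingular.*

*Proof.* By the covering argument in Lemma B.4, $E_{\tilde\theta}([u])$ is an interval. Since $\mu$ is nonconstant on $[u]$, some $\omega\in[u]$ has $\tilde f'(E_{\tilde\theta}(\omega))\ne0$. Flip the entry $(\ell,j)$ and let $\ell\to\infty$. Equality of the two increments gives

$$\frac{\tilde w_j\tilde\lambda^\ell}{w_j\lambda^\ell}\longrightarrow\frac{f'(E(\omega))}{\tilde f'(E_{\tilde\theta}(\omega))}\ne0\qquad\text{for every }j\le m.$$

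Hence $\tilde\lambda=\lambda$ and $\tilde w$ is proportional to $w$. Both sum to one, so $\tilde\theta=\theta$.

Now suppose $S^\top\Delta=0$ almost surely. Extend $\Delta$ to all $m$ weights so that $\sum_{j\le m}\Delta_j=0$, and put

$$D=\dot E^\top\Delta=\sum_{j,\ell}\big(\Delta_j\lambda^\ell+\ell w_j\lambda^{\ell-1}\Delta_\lambda\big)\omega_{\ell,j}.$$

By Lemmas B.3 and B.4, the conditional probability of any cylinder given $E=x$ is continuous on $(0,\bar e)$. Since $D$ is a uniform limit of locally constant functions, $F(x)=\mathbb P(D\mid E=x)$ also has a continuous version there. Thus $D=F(E)$ everywhere on $[u]$.

The entries of groups $A$ and $B$ after $u$ can be chosen separately, and $D$ is additive in them. Hence there are functions $F_A,F_B$ with

$$F\big(E(u\mathbf 0)+\lambda^{|u|}(x+y)\big)=F_A(x)+F_B(y)\qquad(x\in I_A,\ y\in I_B).$$

The mixed distributional derivative shows that $F$ is affine on $E([u])$, with slope $a$, say. Flipping single entries gives

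$$\Delta_j+\ell w_j\Delta_\lambda/\lambda=aw_j\qquad(j\le m,\ \ell\ge|u|).$$

Therefore $\Delta_\lambda=0$. Summing over $j$ gives $a=0$, so $\Delta=0$. □

Define

$$\mathcal T=\{h(E)+f'(E)\dot E^\top\Delta:\ h\in L^2(\nu),\ \Delta\in\mathbb R^m\},\qquad a_*=\frac{d\nu_L}{d\nu}(E)+b^\top\mathcal I^{-1}S.$$

The space $\mathcal T$ consists of the functions $\bar h(E)+S^\top\Delta$ with $\bar h\in L^2(\nu)$, and $S$ is orthogonal to functions of $E$. It follows that

$$a_*\in\mathcal T,\qquad \mathbb P(a_*v)=\mathbb G_Lv\ \ (v\in\mathcal T),\qquad\|a_*\|^2=\chi_L+b^\top\mathcal I^{-1}b. \tag{18}$$

**Lemma B.7 (Local remainder).** *For $\tilde\mu\in\mathcal M$ with $\epsilon=\|\tilde\mu-\mu\|$ sufficiently small,*

$$\big|\mathbb P\{a_*(\tilde\mu-\mu)\}-\mathbb G_L(\tilde\mu-\mu)\big|\lesssim\epsilon^{3/2}.$$

*Proof.* Write $\tilde\mu=\tilde f\circ E_{\tilde\theta}$, $h=\tilde f-f$, and $\Delta=\tilde\theta-\theta$. Compactness of $\Theta$, Arzelà–Ascoli, and Lemma B.6 show that $\Delta\to0$ uniformly as $\epsilon\to0$. Also $\|h(E)\|\le\epsilon+C|\Delta|$. At every history, Taylor's theorem gives

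$$\tilde\mu-\mu=h(E)+f'(E)\dot E^\top\Delta+\mathrm{rem},\qquad|\mathrm{rem}|\lesssim|h'(E)|\,|\Delta|+|\Delta|^2. \tag{19}$$

Flipping the entry $(\ell,1)$ changes $h(E)$ by $\pm w_1\lambda^\ell h'(E)+O(\lambda^{2\ell})$. By the flip bound in Lemma B.1,

$$\|h'(E)\|\lesssim\inf_{\ell\ge0}\{\lambda^{-\ell}\|h(E)\|+\lambda^\ell\}\lesssim\|h(E)\|^{1/2}.$$

Thus $\|\mathrm{rem}\|=o(1)|\Delta|$. Projecting Eq. (19) onto the orthogonal complement of the functions of $E$ gives

$$\epsilon\ge(\Delta^\top\mathcal I\Delta)^{1/2}-o(1)|\Delta|.$$

Hence $|\Delta|\lesssim\epsilon$, $\|h(E)\|\lesssim\epsilon$, and $\|\mathrm{rem}\|\lesssim\epsilon^{3/2}$.

Finally, $\mathbb G_L|h'(E)|\le\chi_L^{1/2}\|h'(E)\|$, so $\mathbb G_L|\mathrm{rem}|\lesssim\epsilon^{3/2}$ as well. Equation (18) cancels the linear terms. □

*Proof of Theorem 4.2. Pilot.* On a bounded interval, $\mathcal F_2$ has sup-norm $\epsilon$-entropy $O(\epsilon^{-1/2})$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). The map $\theta\mapsto E_\theta$ is Lipschitz, so the pilot net has $\exp\{O(R_1^{1/5})\}$ elements.

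The excess squared loss of $\tilde\mu$ has mean $\|\tilde\mu-\mu\|^2$ and satisfies Bernstein's moment condition with variance of the same order. Bernstein's inequality and a union bound give

$$\|\widehat\mu-\mu\|=O_p(R_1^{-2/5})=o_p(\varrho).$$

We work on the event $\|\widehat\mu-\mu\|\le\varrho/2$, whose probability tends to one.

*Convergence of the weights.* Applying Lemma B.7 to $\tilde\mu$ and $\widehat\mu$ gives $\mathcal B(a_*)\lesssim\varrho^{3/2}=o(R^{-1/2})$. By the definition of $\widehat a$,

$$\|\widehat a\|^2+R\,\mathcal B(\widehat a)^2\le\|a_*\|^2+o(1). \tag{20}$$

Fix $v=h(E)+f'(E)\dot E^\top\Delta$ with $h$ smooth and compactly supported. For small $\eta$,

$$\mu_\eta=(f+\eta h)\circ E_{\theta+\eta\Delta}\in\mathcal M,\qquad\mu_\eta=\mu+\eta v+O(\eta^2)\text{ uniformly}.$$

Take $\eta$ to be a small fixed multiple of $\varrho$. Then both $\mu$ and $\mu_\eta$ are within $\varrho$ of $\widehat\mu$, so

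$$|\mathbb P(\widehat av)-\mathbb G_Lv|\le2\mathcal B(\widehat a)/\eta+O(\eta)\longrightarrow0.$$

By Eq. (18), $\mathbb P\{(\widehat a-a_*)v\}\to0$. Such $v$ are dense in $\mathcal T$, and $\|\widehat a\|$ is bounded. Therefore $\mathbb P(\widehat aa_*)\to\|a_*\|^2$. Combining this with Eq. (20) gives

$$\|\widehat a-a_*\|^2+R\,\mathcal B(\widehat a)^2=o_p(1). \tag{21}$$

*Expansion.* Let $\mathbb P_R'$ be the empirical mean over the held-out replicates. Then

$$\widehat V^{\rm Aug}-V_L=\mathbb P_R'(\widehat a\varepsilon)+(\mathbb P_R'-\mathbb P)\{\widehat a(\mu-\widehat\mu)\}+\big[\mathbb P\{\widehat a(\mu-\widehat\mu)\}-\mathbb G_L(\mu-\widehat\mu)\big].$$

The last term is at most $\mathcal B(\widehat a)=o_p(R^{-1/2})$ in absolute value.

Since $|\mu-\widehat\mu|\le2$, $\|\mu-\widehat\mu\|=o_p(1)$, and $a_*\in L^2(\mathbb P)$, Eq. (21) implies $\|\widehat a(\mu-\widehat\mu)\|=o_p(1)$. Conditional Chebyshev makes the middle term $o_p(R^{-1/2})$. It also replaces $\widehat a$ by $a_*$ in the first term, with the same error. The central limit theorem and Eq. (18) give Eq. (11).

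*Efficiency.* Along $\mu_\eta$, the score is $v\varepsilon/\sigma^2$, and the value has derivative

$$\mathbb G_Lv=\mathbb E\{(a_*\varepsilon)(v\varepsilon/\sigma^2)\}.$$

Since $a_*\in\mathcal T$, the influence function $a_*\varepsilon$ lies in the closure of these scores. It is therefore the efficient influence function. □

### B.6 Boundary cases

*Proof of Proposition 5.2.* (a) Older assignments contribute between $0$ and $\lambda/(1-\lambda)$, so $E$ determines the most recent peer assignments. By induction it determines all of them. The exposure ratio then equals the cumulative assignment ratio, whose second moment is $M^L$.

(b) Let $w$ be rational, and choose a positive integer $Q$ such that $Qw$ has integer entries. Then $2^nQE\equiv QE\circ T^n\pmod1$. By the ergodic theorem, under either stationary law,

$$\frac1n\sum_{\ell<n}e^{2\pi i2^\ell QE}\longrightarrow\mathbb E\,e^{2\pi iQE}\quad\text{almost surely}.$$

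If peer $j$ is treated with probability $y_j$, the squared modulus of the limit is

$$\prod_{j\le m}\prod_{\ell\ge0}\big\{1-4y_j(1-y_j)\sin^2(\pi Qw_j2^{-\ell})\big\}.$$

Under $\mathbb P$, this product is positive because $\bar p\ne1/2$ and the squared sines are summable. Replacing $\bar p$ by $\bar g$ moves all actionable factors in the same direction, and some strictly. The two limits differ. The averages are functions of $E$, so $\nu_\infty\perp\nu$.

The total variation distance between the two exposure laws is a supremum over continuous test functions. It is therefore lower semicontinuous in $w$, and the set where it is maximal is a $G_\delta$. This set contains the rational weights, so it is dense.

For singular laws and any $\epsilon>0$, there is a smooth, compactly supported $h$ with $\int h\,d\nu_\infty\ge1/2$ and $\int h^2\,d\nu\le\epsilon$. For large $R$, the function $\sigma h/\sqrt{R\epsilon}$ lies in $\mathcal F_\beta$. Comparing it with zero gives $\liminf_RR\,\mathfrak R(R,\infty)\gtrsim1/\epsilon$.

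(c) For $\lambda\le1/2$, the truncated vector $X$ determines the peers' last $\delta$ assignments. Almost every $w$ separates its finitely many values. The exposure ratio again equals the assignment ratio.

For the upper bound, use $\widehat V^{\rm W}$ with the untruncated exposure in the weights. If the older assignments are unobserved, simulate them from the known design. Truncation changes each conditional mean outcome, and the target, by

$$O(\lambda^{\min(\beta,1)\delta})=O(R^{-1/2}).$$

Equation (17) gives $\int|\alpha_R|\,d\nu\lesssim1$, so the additional squared bias is $O(1/R)$. The variance bound is unchanged. □
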